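# OPTIMAL RATES FOR THE MAXIMIZATION OF THE p-LAPLACIAN ENERGY OF A TWO-PHASE MATERIAL BY POISSON SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the relaxed problem of mixing two materials, one of them in limited supply, so as to maximize the $p$-Laplacian energy, $1<p<\infty$. Casado-Díaz, Conca, and Vásquez-Varas treated it by descent methods whose only linear systems are Poisson problems. Their analysis bounds the error after $i$ iterations by a multiple of $i^{-\min\{p-1,1\}}$, with a constant which, for $p\ne2$, blows up as the mesh is refined. We give an algorithm with three Poisson solves and two line searches per iteration whose error is $O(i^{-\min\{p,2\}})$. No smoothness of the load is needed, and the discrete space enters the constant only through the $L^p$ norm of the projection onto its gradients. In particular, the bound is independent of the mesh size for linear elements on quasi-uniform meshes of convex polygons and polyhedra. We also prove that the exponent $\min\{p,2\}$ is optimal, in the worst case over spaces with bounded projection norm, among deterministic methods which access the space only through Poisson solves.

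**Key words.** optimal design, two-phase material, $p$-Laplacian operator, accelerated methods, mesh independence, lower complexity bounds

**AMS subject classifications.** 49M29, 49J20, 65N30, 90C25

## 1. Introduction.

This paper concerns the number of linear problems that must be solved in order to approximate the optimal design problem

$$
\left\{\begin{array}{c}
\displaystyle\max_{\omega}\frac1p\int_\Omega\big(\alpha\chi_\omega+\beta(1-\chi_\omega)\big)|\nabla u|^p\,dx\\[1ex]
-\operatorname{div}\big((\alpha\chi_\omega+\beta(1-\chi_\omega))|\nabla u|^{p-2}\nabla u\big)=f\ \text{ in }\Omega\\[.5ex]
u\in W_0^{1,p}(\Omega),\quad\omega\subset\Omega\text{ measurable},\quad|\omega|\le\kappa.
\end{array}\right.\tag{1.1}
$$

Here $\Omega\subset\mathbb R^N$ is bounded and open, $N\ge2$, $1<p<\infty$, $0<\alpha<\beta$, $0<\kappa<|\Omega|$, and $f\in W^{-1,p'}(\Omega)$. An optimal set need not exist. The relaxation, found in [21] for $p=2$ and in [5] for every $p$, replaces $\chi_\omega$ by a density $\theta$. Writing $f$ for $f/\beta$ and $c=(\beta/\alpha)^{1/(p-1)}-1$, it amounts to minimizing

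$$
\mathcal F(\theta,u)=\frac1p\int_\Omega\frac{|\nabla u|^p}{(1+c\theta)^{p-1}}\,dx-\langle f,u\rangle\tag{1.2}
$$

under the constraints $0\le\theta\le1$ and $\int_\Omega\theta\,dx\le\kappa$. This functional is convex, but not strictly convex.

For $p=2$, computations go back to [16], [19], and alternating minimization is analyzed in [1], [29]. For general $p$, Casado-Díaz, Conca, and Vásquez-Varas [6] introduced two algorithms which, like the method of [18] for the $p$-Laplacian, solve a Poisson problem in a finite-dimensional space $V$ at each iteration. Their main result [6, Theorem 3.1] bounds the energy error $e_i$ after $i$ iterations by

$$
e_i\le\begin{cases}C\gamma_p^p\,i^{-(p-1)}&\text{if }1<p<2,\\ C\gamma_p^4\,i^{-1}&\text{if }p\ge2.\end{cases}\tag{1.3}
$$

Here $\gamma_p$ is the constant of the inverse inequality between the norms of $H_0^1(\Omega)$ and $W_0^{1,p}(\Omega)$ on $V$. It is of order $h^{-N|1/2-1/p|}$ on quasi-uniform meshes of size $h$. (For $p<2$ the exponent is printed there as $1/(p-1)$. The proof, and [6, Corollary 3.1], give $p-1$; see also Remark 5.1.)

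Other known methods remove only part of the loss in (1.3). Nesterov's method [25] gives the order $i^{-2}$ for $p=2$, but for $p\neq2$ its use in $H_0^1(\Omega)$ again involves inverse inequalities. The methods of Nemirovskii and Nesterov [22] work in $L^p$ and are dimension-free. For functionals with the smoothness of ours, they give the exponent $1+2/p$ if $p\ge2$ and $3p/2-1$ if $p\le2$, and smoothness alone does not allow larger exponents [17]. Kačanov schemes, which solve problems with variable coefficients, have algebraic rates for the $p$-Laplacian itself [8], [3]. Their behavior for the design problem with $p=2$ is studied numerically in [10].

We construct an algorithm for which

$$
e_i\le C\,i^{-\min\{p,2\}}\qquad\text{for every }p\in(1,\infty),\ f\in W^{-1,p'}(\Omega).\tag{1.4}
$$

The constant depends on $V$ only through the $L^p$ norm of the projection onto $\nabla V$ used by the algorithm. For the Poisson solver, this norm is bounded independently of $h$ on quasi-uniform meshes of convex polygons and polyhedra. A variant covers nonconvex ones. The exponent in (1.4) exceeds that in (1.3) by one, and it exceeds those of [22] for every $p\ne2$. For $p=2$ the upper bound is the classical one.

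We also prove a matching lower bound for every $p$. It holds for deterministic methods which access $V$ only through Poisson solves, in the worst case over subspaces $V$ with bounded projection norm.

The algorithm uses several known ideas:

- Acceleration by line searches and restarts goes back to Nemirovski (see [23]). Our coupling of two steps is close to [2], [27].
- The pointwise scaling by accumulated squared gradients is a variant of AdaGrad [11]. Versions in $\ell_p$ and the relation with square functions appear in [13], [14], and accelerated versions for a fixed diagonal smoothness bound in [12], [20].
- For $p<2$ we use the discrete dual problem, as in [3], [10], and smooth it as in [26].

In our problem the curvature is unbounded and depends on the iterate, and the projection onto $\nabla V$ is not assumed to be bounded in any weighted $L^2$ space. Two observations deal with this. First, by the Marcinkiewicz–Zygmund inequality, boundedness in $L^p$ suffices to control the square function of all the projected steps. Second, the pointwise maximum of all the iterates is controlled by their energy errors, although $\mathcal F$ is not strictly convex.

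Section 2 collects the known facts that we use. Section 3 contains the algorithm and the statements. The upper bounds are proved in section 4 and the lower bound in section 5. We do not report numerical experiments.

## 2. Previous results.

We set

$$
q=p',\qquad r=\max\{p,q\},\qquad m=\min\{p,q\}=r',\qquad s=\min\{p,2\}.
$$

The norm of $L^t(\Omega)$ or $L^t(\Omega)^N$ is denoted by $\|\cdot\|_t$, and $\langle\sigma,\xi\rangle=\int_\Omega\sigma\cdot\xi\,dx$. We fix $\sigma_f\in L^q(\Omega)^N$ with $f=-\operatorname{div}\sigma_f$. Unless otherwise stated, $C$ denotes a positive constant depending only on $p$ and $c$.

Let $V$ be a closed subspace of $W_0^{1,p}(\Omega)$, and let $\Theta$ be either $L^\infty(\Omega)$ or a finite-dimensional subspace of it. We study the problem

$$
\mathcal F^*=\min_{K\times V}\mathcal F,\qquad K=\Big\{\theta\in\Theta:\ 0\le\theta\le1,\ \int_\Omega\theta\,dx\le\kappa\Big\},\tag{2.1}
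$$

which has a solution by the direct method. Eliminating $\theta$ leads to the functionals

$$
\mathcal E(\xi)=\min_{\theta\in K}\frac1p\int_\Omega\frac{|\xi|^p}{(1+c\theta)^{p-1}}\,dx,\qquad
\mathcal G(\sigma)=\max_{\theta\in K}\frac1q\int_\Omega(1+c\theta)|\sigma|^q\,dx\tag{2.2}
$$

on $L^p(\Omega)^N$ and $L^q(\Omega)^N$. The first is convex because its integrand is jointly convex. Exchanging two suprema shows that $\mathcal G$ is its conjugate. The set of admissible flows is

$$
\Sigma=\{\sigma\in L^q(\Omega)^N:\ \langle\sigma,\nabla v\rangle=\langle f,v\rangle\ \ \forall v\in V\}.
$$

For $t>1$ and vectors $\xi,\eta$ of a Euclidean space, let

$$
D_t(\xi+\eta,\xi)=\tfrac1t|\xi+\eta|^t-\tfrac1t|\xi|^t-|\xi|^{t-2}\xi\cdot\eta .
$$

It is well known (see, e.g., [7]) that, with $C_t$ depending only on $t$,

$$
C_t^{-1}(|\xi|+|\eta|)^{t-2}|\eta|^2\le D_t(\xi+\eta,\xi)\le C_t(|\xi|+|\eta|)^{t-2}|\eta|^2.\tag{2.3}
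$$

The duality in the next proposition is that of [5], [6], and (2.5) is an estimate of the kind used in [4]. We include the short proof.

**Proposition 2.1.** *The functional $\mathcal E$ is differentiable, with $\mathcal E'(\xi)=(1+c\theta)^{1-p}|\xi|^{p-2}\xi$ for any $\theta$ attaining the minimum in (2.2), and*

$$
\mathcal E(\xi+\eta)\le\mathcal E(\xi)+\langle\mathcal E'(\xi),\eta\rangle+\int_\Omega D_p(\xi+\eta,\xi)\,dx.\tag{2.4}
$$

*If $(\theta^*,u^*)$ solves (2.1), then $\sigma^*=\mathcal E'(\nabla u^*)$ is the unique minimizer of $\mathcal G$ in $\Sigma$, and $\mathcal G(\sigma^*)=-\mathcal F^*$. For $(\theta,u)\in K\times V$, $\zeta=\nabla u/(1+c\theta)$, and $\sigma=|\zeta|^{p-2}\zeta$, we have*

$$
\mathcal F(\theta,u)-\mathcal F^*\ge\int_\Omega D_p\big(\zeta,|\sigma^*|^{q-2}\sigma^*\big)\,dx=\int_\Omega D_q(\sigma^*,\sigma)\,dx.\tag{2.5}
$$

*Proof.* Using a minimizer $\theta$ for $\xi$ as a competitor for $\xi+\eta$ gives (2.4), with the stated expression in place of $\mathcal E'(\xi)$. The remainder is $o(\|\eta\|_p)$ and $\mathcal E$ is convex, so this expression is the derivative.

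The optimality of $u^*$ gives $\sigma^*\in\Sigma$. Every $\sigma\in\Sigma$ satisfies $\mathcal G(\sigma)\ge\langle\sigma,\nabla u^*\rangle-\mathcal E(\nabla u^*)=-\mathcal F^*$, with equality for $\sigma^*$. The minimizer is unique because $\mathcal G-\frac1q\|\cdot\|_q^q$ is convex.

Finally, $\langle f,u\rangle=\langle\sigma^*,\nabla u\rangle$ and $-\mathcal F^*\ge\frac1q\int_\Omega(1+c\theta)|\sigma^*|^qdx$. Hence

$$
\mathcal F(\theta,u)-\mathcal F^*\ge\int_\Omega(1+c\theta)\Big(\frac1p|\zeta|^p+\frac1q|\sigma^*|^q-\sigma^*\cdot\zeta\Big)dx,
$$

and the last factor equals both integrands in (2.5). ∎

We need the Marcinkiewicz–Zygmund inequality: for a bounded linear operator $\Pi$ on $L^r(\Omega)^N$,

$$
\Big\|\Big(\sum_j|\Pi d_j|^2\Big)^{1/2}\Big\|_r\le C_r\|\Pi\|\,\Big\|\Big(\sum_j|d_j|^2\Big)^{1/2}\Big\|_r.\tag{2.6}
$$

It follows by applying $\Pi$ to $\sum_j\pm d_j$, averaging the $r$th powers of the norms over the signs, and using Khintchine's inequality.

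If $V\subset W_0^{1,r}(\Omega)$ is finite-dimensional, the *Poisson projection* is defined by $P\eta=\nabla v$, where

$$
v\in V,\qquad\int_\Omega\nabla v\cdot\nabla\phi\,dx=\int_\Omega\eta\cdot\nabla\phi\,dx\quad\forall\phi\in V.\tag{2.7}
$$

It acts on both $L^p(\Omega)^N$ and $L^q(\Omega)^N$, and $P^*=P$.

For a triangulation $\mathcal T_h$ of $\Omega$, we denote by $\Theta_h$ the piecewise constant functions and by $V_h$ the continuous piecewise affine functions vanishing on $\partial\Omega$.

**Theorem 2.1.** *Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a convex polytope with a quasi-uniform family of conforming triangulations. For $1<p<\infty$, the Poisson projections of the spaces $V_h$ are bounded on $L^p(\Omega)^N$ uniformly in $h$.*

This combines two results. The solution $w\in W_0^{1,p}(\Omega)$ of $\Delta w=\operatorname{div}\eta$ satisfies $\|\nabla w\|_p\le C(\Omega,p)\|\eta\|_p$ by [15]. The function $v$ in (2.7) is the Ritz projection of $w$, and this projection is uniformly stable in $W_0^{1,p}(\Omega)$; see [9, Corollary 3.2] and the references there.

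## 3. Algorithms and main results.

Let $P$ be any bounded linear projection of $L^p(\Omega)^N$ onto $\nabla V$, the main example being (2.7), and set

$$
\Lambda=\max\{1,\|P\|_{L^p\to L^p}\}.
$$

We work with $\nabla u$ if $p\ge2$ and with the flow if $p<2$. Thus the unknown always lies in $L^r(\Omega)^N$, with $r\ge2$.

The method consists of cycles. The data of a cycle are a convex, coercive, differentiable functional $J$ on $L^r(\Omega)^N$, a bounded projection $\Pi$ on this space, a field $X_0$, and numbers $R,\varepsilon>0$. Products containing a negative power of zero are understood to be zero.

**Algorithm A (one cycle).**

Initialization: $j=0$, $G_0=0$, $H_0=0$.

1: Set $M_j=(|G_j|^2+H_j^2)^{1/2}$ and $Z_j=-R\,\|M_j\|_m^{1-m}M_j^{m-2}G_j$.

2: Let $Y_j$ minimize $J$ on the segment joining $X_j$ and $X_0+\Pi Z_j$.

3: Set
$$
g_j=\Pi^*J'(Y_j),\quad G_{j+1}=G_j+g_j,\quad H_{j+1}=(H_j^2+|g_j|^2)^{1/2},\quad d_j=H_{j+1}^{m-2}g_j.
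$$

4: Let $X_{j+1}$ minimize $J$ on the half-line $\{Y_j-t\,\Pi d_j:\ t\ge0\}$.

5: With $k=j+1$, set
$$
\ell_k(X)=\frac1k\sum_{l<k}\big(J(Y_l)+\langle J'(Y_l),X-Y_l\rangle\big),\qquad
\Delta_k=J(X_k)-\ell_k(X_0)+\frac Rk\|G_k\|_m.
$$
Stop if $\Delta_k\le\varepsilon/4$. Otherwise increase $j$ by one and return to step 1.

Note that $M_j$ and $H_j$ are functions on $\Omega$, so that each point has its own step length. For $p<2$ we also need the smoothed dual energy

$$
\mathcal G_\tau(\sigma)=\max_{\theta\in K}\frac1q\int_\Omega\big((1+c\theta)^{1-p}+\tau\big)^{1-q}|\sigma|^q\,dx,\qquad\tau>0.\tag{3.1}
$$

Multiplying $f$ by $\lambda>0$ multiplies the optimal states by $\lambda^{q-1}$ and the energies by $\lambda^q$. We therefore state the algorithm for $\|\sigma_f\|_q=1$. In general it is applied after this scaling, the case $\sigma_f=0$ being trivial.

**Algorithm B.**

Initialization: $X=0$ if $p\ge2$, and $X=\sigma_f$ if $p<2$. For $n=0,1,\dots$, perform the following steps with $\varepsilon=\varepsilon_n:=2^{-n}(1+c)/q$.

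1: If $p\ge2$, set
$$
J=\mathcal E-\langle\sigma_f,\cdot\rangle,\qquad\Pi=P,\qquad R=2(1+c)p^{q-1}.
$$
If $p<2$, set
$$
J=\mathcal G_\tau,\qquad\tau=\frac{(1+\varepsilon/(8\varepsilon_0))^{p-1}-1}{(1+c)^{p-1}},\qquad\Pi=I-P^*,\qquad R=4(q\varepsilon)^{1/q}.
$$

2: Run Algorithm A from $X_0=X$. If it stops at the index $k$, replace $X$ by $X_k$.

3: Define $u\in V$ by $\nabla u=X_k$ if $p\ge2$, and by $\nabla u=\frac1k\sum_{j<k}PJ'(Y_j)$ if $p<2$. Output $(\theta,u)$, where $\theta$ attains the minimum defining $\mathcal E(\nabla u)$.

An *iteration* is one pass through steps 1–5 of Algorithm A. It applies $P$ or $P^*$ three times. We denote by $(\theta_i,u_i)$ the last output available after a total of $i$ iterations, or $(0,0)$ if there is none yet.

*Remark 3.1.* For $\Theta_h$ and $V_h$, we may replace $\sigma_f$ by its means on the elements. This does not change (2.1) or increase $\|\sigma_f\|_q$, and all the fields in the algorithm are then piecewise constant. Evaluating $\mathcal E$ is the design update of [6], which reduces to finding one Lagrange multiplier. The same holds for (3.1). If $|\{\sigma\ne0\}|>\kappa$, a maximizer is given by
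$$
1+c\theta=\min\Big\{1+c,\ \max\Big\{1,\ \tau^{1-q}\big(|\sigma|/\mu-1\big)_+^{q-1}\Big\}\Big\},
$$
with $\mu>0$ such that $\int_\Omega\theta\,dx=\kappa$. Otherwise one takes $\theta=\chi_{\{\sigma\ne0\}}$. In particular, the line searches require no linear systems.

Our main result is the following.

**Theorem 3.1.** *Let $\Omega$ be a bounded open set, $1<p<\infty$, and $f=-\operatorname{div}\sigma_f$ with $\sigma_f\in L^q(\Omega)^N$. Let $\Theta$ and $V$ be as in section 2, and let $P$ be a bounded projection of $L^p(\Omega)^N$ onto $\nabla V$. Then every cycle of Algorithm B stops, and there exists $C$, depending only on $p$ and $c$, such that*

$$
e_i:=\mathcal F(\theta_i,u_i)-\mathcal F^*\le C\,\|\sigma_f\|_q^q\left(\frac{\Lambda^{2r/(r+2)}}{i}\right)^{\min\{p,2\}}\qquad\forall i\ge1.\tag{3.2}
$$

*Moreover, the flows $\sigma_i=(1+c\theta_i)^{1-p}|\nabla u_i|^{p-2}\nabla u_i$ satisfy*

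$$
\int_\Omega(|\sigma^*|+|\sigma_i|)^{q-2}|\sigma^*-\sigma_i|^2dx\le Ce_i.\tag{3.3}
$$

*Remark 3.2.* The algorithm uses neither $\Lambda$ nor $\mathcal F^*$. The proof shows that the output of cycle $n$ has error at most $2\varepsilon_n\|\sigma_f\|_q^q$, which provides a guaranteed stopping criterion.

*Remark 3.3.* For $p\ge2$ and any finite-dimensional $V\neq\{0\}$, the Poisson projection satisfies $\|P\eta\|_p\le\gamma_p\|\eta\|_2$, and so $\Lambda\le|\Omega|^{1/2-1/p}\gamma_p$. Even without a stability result, the accuracy $\varepsilon$ is thus reached in $O(\gamma_p^{2p/(p+2)}\varepsilon^{-1/2})$ iterations, against $O(\gamma_p^4\varepsilon^{-1})$ from (1.3). For $p<2$ and arbitrary $V$, we make no comparison between $\Lambda$ and $\gamma_p$.

For finite elements on a nonconvex domain we use a fictitious domain construction in the spirit of [24]. Let $\Omega$ be a polytope with Lipschitz boundary, and let $Q\supset\overline\Omega$ be a fixed open convex polytope to which the triangulations extend. Fix a bounded linear extension operator $T:W^{1,p}(Q\setminus\overline\Omega)\to W^{1,p}(Q)$, and let $I_h:W_0^{1,p}(\Omega)\to V_h$ be the Scott–Zhang projection [28]. Given $\eta$, extended by zero, let $w$ solve (2.7) in the finite element space of $Q$, and set

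$$
P\eta=\nabla I_h\Big(\big(w-T(w|_{Q\setminus\overline\Omega})\big)\big|_\Omega\Big).\tag{3.4}
$$

Applying $P$ or $P^*$ requires one Poisson solve and products with fixed matrices.

**Corollary 3.1.** *Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a polytope with Lipschitz boundary and a quasi-uniform family of conforming triangulations. Take $\Theta=\Theta_h$ and $V=V_h$, and assume one of the following:*

1. *$\Omega$ is convex and $P$ is the Poisson projection;*
2. *the triangulations extend to a quasi-uniform conforming family on $Q$, and $P$ is given by (3.4).*

*Then $e_i\le C\|\sigma_f\|_q^q\,i^{-\min\{p,2\}}$, with $C$ independent of $i$, $h$, and $f$.*

*Assume in addition that $f\in W^{-1,\infty}(\Omega)\cap L^1(\Omega)$ and that the continuous problem has a solution with $\hat\theta\in BV(\Omega)$, $\hat u\in W^{1,\infty}(\Omega)$, and $\nabla\hat u\in BV(\Omega)^N$. Then, with $C$ independent of $i$ and $h$,*

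$$
0\le\mathcal F(\theta_i,u_i)-\mathcal F(\hat\theta,\hat u)\le C\big(i^{-\min\{p,2\}}+h\big).\tag{3.5}
$$

For example, if $N=2$ and $p=4$, then (3.5) gives an error $O(h)$ after $O(h^{-1/2})$ iterations. The bound of [6, Corollary 3.1] requires a number of order $h^{-3}$.

We finally state in what sense the exponent is optimal.

**Definition 3.1.** *A Poisson method with $i$ solves is a deterministic rule of the following kind. It knows $\Omega,p,c,\kappa,\sigma_f$, and $\Theta$, but not the finite-dimensional space $V\subset W_0^{1,p}(\Omega)\cap W^{1,\infty}(\Omega)$. For $j=1,\dots,i$, it chooses $\eta_j\in L^1(\Omega)^N$ in terms of the data and of $v_1,\dots,v_{j-1}$, and it receives the solution $v_j$ of (2.7) for $\eta=\eta_j$. It then returns $\theta\in K$ and $u\in\operatorname{span}\{v_1,\dots,v_i\}$.*

The computations between two solves are unrestricted. Both algorithms of [6], started from $(0,0)$, are Poisson methods. So is Algorithm B with the Poisson projection.

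**Theorem 3.2.** *Let $\Omega$ be a bounded open set, $1<p<\infty$, $c>0$, and $0<\kappa<|\Omega|$. There exist $\sigma_f\in L^\infty(\Omega)^N$ and $c_0,\Lambda_0>0$ with the following property. For every $i\ge1$ there is a finite-dimensional space $\Theta$ such that, for every Poisson method with $i$ solves, there is a space $V$ of dimension $i+2$ whose Poisson projection satisfies $\Lambda\le\Lambda_0$ and for which the returned pair satisfies*

$$
\mathcal F(\theta,u)-\mathcal F^*\ge c_0\,i^{-\min\{p,2\}}.\tag{3.6}
$$

*Remark 3.4.* Like [6, Theorem 3.1] and Theorem 3.1 above, this result concerns general subspaces $V$. It does not exclude faster convergence for a particular family of finite element spaces, or for methods which solve problems with variable coefficients. We do not claim that the power of $\Lambda$ in (3.2) is optimal.

## 4. Convergence proof.

We begin with the properties of the pointwise step lengths. They hold for arbitrary fields $g_j\in L^m(\Omega)^N$.

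**Lemma 4.1.** *Let $\Psi_j=\|H_j\|_m$. For every $k\ge1$,*

$$
\sum_{j<k}\langle g_j,d_j\rangle\ge\Psi_k^m,\qquad\Big\|\Big(\sum_{j<k}|d_j|^2\Big)^{1/2}\Big\|_r\le C\Psi_k^{m-1},\tag{4.1}
$$

$$
\sum_{j<k}\langle g_j,Z_j\rangle+R\|G_k\|_m\le CR\,\Psi_k.\tag{4.2}
$$

*Proof.* Since $m\le2$ and $H_{j+1}\le H_k$, we have $\sum_{j<k}H_{j+1}^{m-2}|g_j|^2\ge H_k^m$. This gives the first inequality. For $0<\lambda\le1$, the concavity of $t\mapsto t^\lambda$ implies

$$
\lambda H_{j+1}^{2\lambda-2}|g_j|^2\le H_{j+1}^{2\lambda}-H_j^{2\lambda}.\tag{4.3}
$$

Taking $\lambda=m-1$ and summing, we get $(m-1)\sum_{j<k}|d_j|^2\le H_k^{2m-2}$. As $(m-1)r=m$, this completes (4.1). Taking $\lambda=m/2$ and integrating, we get

$$
\langle g_j,d_j\rangle\le\frac2m(\Psi_{j+1}^m-\Psi_j^m)\le2\Psi_{j+1}^{m-1}(\Psi_{j+1}-\Psi_j).\tag{4.4}
$$

To prove (4.2), set $\Phi_j=\|M_j\|_m$ and $b_j=-\langle g_j,Z_j\rangle/R$. Since $\|Z_j\|_r\le R$,

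$$
|b_j|\le\|g_j\|_m\le\Psi_{j+1}\le\Phi_{j+1}.\tag{4.5}
$$

We apply (2.3) with $t=m$ to the vectors $\xi=(G_j,H_j,0)$ and $\eta=(g_j,0,|g_j|)$ of $\mathbb R^{N+2}$. They satisfy $|\xi|=M_j$, $|\xi+\eta|=M_{j+1}$, and $|\xi|+|\eta|\ge H_{j+1}$. Thus

$$
M_{j+1}^m\le M_j^m+mM_j^{m-2}G_j\cdot g_j+CH_{j+1}^{m-2}|g_j|^2.
$$

Let $a_j=(\Phi_j+b_j)_+$. Integration, the convexity of $t\mapsto t_+^m$, and (4.4) give

$$
\Phi_{j+1}^m\le\Phi_j^m+m\Phi_j^{m-1}b_j+C\langle g_j,d_j\rangle\le a_j^m+C\Phi_{j+1}^{m-1}(\Psi_{j+1}-\Psi_j).
$$

If $a_j<\Phi_{j+1}$, then $a_j^m\le\Phi_{j+1}^{m-1}a_j$, and we deduce

$$
\Phi_{j+1}-a_j\le C(\Psi_{j+1}-\Psi_j).
$$

This inequality is trivial if $a_j\ge\Phi_{j+1}$. When $\Phi_j+b_j\ge0$, its left-hand side is $\Phi_{j+1}-\Phi_j-b_j$. When $\Phi_j+b_j<0$, (4.5) gives $\Phi_{j+1}-\Phi_j-b_j\le2\Phi_{j+1}=2(\Phi_{j+1}-a_j)$. In all cases,

$$
\Phi_{j+1}-\Phi_j-b_j\le C(\Psi_{j+1}-\Psi_j).
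$$

Summing and using $\|G_k\|_m\le\Phi_k$ proves (4.2). ∎

The next lemma bounds the length of a cycle.

**Lemma 4.2.** *In Algorithm A, suppose that $\|\Pi\|\le2\Lambda$. Assume that there exist $C_0,\tau>0$ with $\varepsilon\le C_0\tau$, and a function $U\ge0$ with $\|U\|_r\le C_0$, such that the following hold.*

*(a) For all $Y,\eta\in L^r(\Omega)^N$,*
$$
J(Y+\eta)\le J(Y)+\langle J'(Y),\eta\rangle+\frac{C_0}\tau\int_\Omega\Big(|Y|+\frac{|\eta|}\tau\Big)^{r-2}|\eta|^2dx.
$$

*(b) Every $Y\in X_0+\operatorname{Ran}\Pi$ with $J(Y)\le J(X_0)$ satisfies*
$$
J(X_0)-J(Y)\le2\varepsilon,\qquad\|(|Y|-U)_+\|_r^r\le C_0\varepsilon.
$$

*Then, with $C$ depending only on $r$ and $C_0$,*

$$
\Delta_k\le C\Lambda R\,\sqrt{\frac\varepsilon\tau}\ \frac{(1+k\varepsilon)^{\frac12-\frac1r}}k.\tag{4.6}
$$

*Proof.* All the $X_j$ and $Y_j$ belong to $X_0+\operatorname{Ran}\Pi$, and $J(X_j)\ge J(Y_j)\ge J(X_{j+1})$. The optimality of $Y_j$ gives $\langle J'(Y_j),X_0+\Pi Z_j-Y_j\rangle\ge0$. Hence, for $j<k$,

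$$
J(X_k)\le J(Y_j)\le J(Y_j)+\langle J'(Y_j),X_0-Y_j\rangle+\langle g_j,Z_j\rangle.
$$

Averaging in $j$ and using (4.2), we obtain

$$
\Delta_k\le CR\,\Psi_k/k.\tag{4.7}
$$

It remains to estimate $\Psi_k$, which we may suppose positive. Define

$$
Y^\sharp=\max_{j<k}|Y_j|,\qquad S=\Big(\sum_{j<k}|\Pi d_j|^2\Big)^{1/2},\qquad L=(1+k\varepsilon)^{1/r}.
$$

We have $Y^\sharp\le U+\big(\sum_{j<k}(|Y_j|-U)_+^r\big)^{1/r}$. Thus (b), (2.6), and (4.1) yield

$$
\|Y^\sharp\|_r\le CL,\qquad\|S\|_r\le C\Lambda\Psi_k^{m-1}.\tag{4.8}
$$

For every $t\ge0$, step 4 and (a) imply

$$
J(X_j)-J(X_{j+1})\ge t\langle g_j,d_j\rangle-\frac{C_0t^2}\tau\int_\Omega\Big(Y^\sharp+\frac{tS}\tau\Big)^{r-2}|\Pi d_j|^2dx.
$$

We sum over $j<k$ with the same $t$. By (b), (4.1), and Hölder's inequality,

$$
t\,\Psi_k^m\le2\varepsilon+\frac{C_0t^2}\tau\Big(\|Y^\sharp\|_r+\frac{t\|S\|_r}\tau\Big)^{r-2}\|S\|_r^2.
$$

In terms of $\rho=t\Lambda\Psi_k^{m-1}$, and using (4.8), this gives

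$$
\frac{\rho\,\Psi_k}\Lambda\le2\varepsilon+C\frac{\rho^2}\tau\Big(L+\frac\rho\tau\Big)^{r-2}\qquad\forall\rho\ge0.
$$

Choose $\rho=\sqrt{\varepsilon\tau}\,L^{1-r/2}$. Then $\rho/\tau\le\sqrt{C_0}\le\sqrt{C_0}\,L$, so the right-hand side is at most $C\varepsilon$. Therefore $\Psi_k\le C\Lambda\sqrt{\varepsilon/\tau}\,L^{r/2-1}$, and (4.7) proves (4.6). ∎

For $p<2$, hypothesis (a) comes from the following lemma.

**Lemma 4.3.** *Let $1<p<2$ and $\tau>0$. Then $\mathcal G_\tau$ is the conjugate of $\mathcal E_\tau=\mathcal E+\frac\tau p\|\cdot\|_p^p$, and*

$$
\mathcal G_\tau\le\mathcal G\le\big(1+(1+c)^{p-1}\tau\big)^{q-1}\mathcal G_\tau.\tag{4.9}
$$

*It is differentiable and satisfies hypothesis (a) of Lemma 4.2, with $r=q$ and $C_0$ depending only on $p$ and $c$.*

*Proof.* The conjugate is computed by exchanging the suprema in $\xi$ and $\theta$. Inequality (4.9) follows from $(a^{1-p}+\tau)^{1-q}=a(1+\tau a^{p-1})^{1-q}$ for $1\le a\le1+c$.

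Given $Y$, let $\xi$ maximize $\langle Y,\cdot\rangle-\mathcal E_\tau$, and set $\omega=|\xi|^{p-2}\xi$. By Proposition 2.1, for some $\theta\in K$,

$$
Y=\mathcal E'(\xi)+\tau\omega=\big((1+c\theta)^{1-p}+\tau\big)\omega,
$$

and so $|\omega|\le(1+c)^{p-1}|Y|$. For all $\zeta$ and $\eta$, the Fenchel–Young inequality applied to the two terms of $\mathcal E_\tau$ gives

$$
\langle Y+\eta,\zeta\rangle-\mathcal E_\tau(\zeta)\le\mathcal G(\mathcal E'(\xi))+\frac\tau q\Big\|\omega+\frac\eta\tau\Big\|_q^q,
$$

with equality for $\eta=0$, $\zeta=\xi$. Taking the supremum in $\zeta$, we find

$$
\mathcal G_\tau(Y+\eta)-\mathcal G_\tau(Y)\le\langle\xi,\eta\rangle+\tau\int_\Omega D_q\Big(\omega+\frac\eta\tau,\omega\Big)dx.
$$

By convexity, $\mathcal G_\tau$ is differentiable at $Y$, with $\mathcal G_\tau'(Y)=\xi$. Now (a) follows from (2.3). ∎

*Proof of Theorem 3.1.* By scaling, we assume $\|\sigma_f\|_q=1$. Then

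$$
\frac1q\|\sigma^*\|_q^q\le\mathcal G(\sigma^*)=-\mathcal F^*\le\mathcal G(\sigma_f)\le\varepsilon_0.\tag{4.10}
$$

Within a cycle, write $\bar g=G_k/k$. For $X\in X_0+\operatorname{Ran}\Pi$ we have $\ell_k(X)=\ell_k(X_0)+\langle\bar g,X-X_0\rangle$. Consequently, when the cycle stops,

$$
\ell_k(X)\ge J(X_k)-\frac\varepsilon4+\big(R-\|X-X_0\|_r\big)\|\bar g\|_m.\tag{4.11}
$$

*Step 1: A cycle for $p\ge2$.* Assume that

$$
X_0\in\nabla V,\qquad J(X_0)\le0,\qquad J(X_0)-\mathcal F^*\le\varepsilon.\tag{4.12}
$$

By (4.10), this holds for the first cycle. We apply Lemma 4.2 with $\tau=1$. Hypothesis (a) follows from (2.3) and (2.4).

To check (b), let $Y\in\nabla V$ satisfy $J(Y)\le J(X_0)$. Then $J(X_0)-J(Y)\le\varepsilon$, because $J(Y)\ge\mathcal F^*$. If $\theta$ attains the minimum in $\mathcal E(Y)$, then (2.5) and (2.3) give

$$
\Big\|\frac Y{1+c\theta}-|\sigma^*|^{q-2}\sigma^*\Big\|_p^p\le C\varepsilon.
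$$

Hence (b) holds with $U=(1+c)|\sigma^*|^{q-1}$, whose norm is bounded by (4.10). Thus (4.6) holds, and $R\sqrt{\varepsilon/\tau}\le C\varepsilon^{1-1/s}$.

If $J(\xi)\le0$, then $\frac1p(1+c)^{1-p}\|\xi\|_p^p\le\|\xi\|_p$, that is, $\|\xi\|_p\le R/2$. In particular, $\|\nabla u^*-X_0\|_p\le R$. Since $\ell_k\le J$, inequality (4.11) with $X=\nabla u^*$ shows that, when the cycle stops,

$$
\mathcal F(\theta,u)-\mathcal F^*=J(X_k)-\mathcal F^*\le\varepsilon/4.
$$

So (4.12) holds for the next cycle.

*Step 2: A cycle for $p<2$.* Now $\operatorname{Ran}\Pi=\ker P^*$ is the annihilator of $\nabla V$. Assume that

$$
X_0\in\Sigma,\qquad\mathcal G(X_0)-\mathcal G(\sigma^*)\le\varepsilon,\tag{4.13}
$$

which holds for the first cycle by (4.10). Then $X_0+\operatorname{Ran}\Pi=\Sigma$.

Since $q>2$ and $\mathcal G-\frac1q\|\cdot\|_q^q$ is convex, Clarkson's inequality gives, for $\sigma\in\Sigma$,

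$$
\mathcal G(\sigma^*)\le\mathcal G\Big(\frac{\sigma+\sigma^*}2\Big)\le\frac{\mathcal G(\sigma)+\mathcal G(\sigma^*)}2-\frac1q\Big\|\frac{\sigma-\sigma^*}2\Big\|_q^q.
$$

Therefore

$$
\|\sigma-\sigma^*\|_q^q\le2^{q-1}q\,\big(\mathcal G(\sigma)-\mathcal G(\sigma^*)\big)\qquad\forall\sigma\in\Sigma.\tag{4.14}
$$

In particular, $\|X_0-\sigma^*\|_q\le R/2$.

Let $Y\in\Sigma$ satisfy $J(Y)\le J(X_0)$. Then $J(Y)\le\mathcal G(X_0)\le2\varepsilon_0$. By (4.9) and the choice of $\tau$,

$$
\mathcal G(\sigma^*)\le\mathcal G(Y)\le\Big(1+\frac\varepsilon{8\varepsilon_0}\Big)J(Y)\le J(Y)+\frac\varepsilon4.\tag{4.15}
$$

Since $J(X_0)\le\mathcal G(\sigma^*)+\varepsilon$, both $J(X_0)-J(Y)$ and $\mathcal G(Y)-\mathcal G(\sigma^*)$ are at most $5\varepsilon/4$. By (4.14), hypothesis (b) holds with $U=|\sigma^*|$. Hypothesis (a) is Lemma 4.3, and $\varepsilon\le C\tau$ because $\varepsilon\le\varepsilon_0$. Thus (4.6) holds, and again $R\sqrt{\varepsilon/\tau}\le C\varepsilon^{1/q}=C\varepsilon^{1-1/s}$.

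Suppose that the cycle stops at $k$. Set $\xi_j=J'(Y_j)$ and $\bar\xi=\frac1k\sum_{j<k}\xi_j$. Since $\Pi^*=I-P$, the output satisfies $\nabla u=P\bar\xi=\bar\xi-\bar g$. By conjugacy and convexity,

$$
\ell_k(\sigma^*)=\frac1k\sum_{j<k}\big(\langle\xi_j,\sigma^*\rangle-\mathcal E_\tau(\xi_j)\big)\le\langle\bar\xi,\sigma^*\rangle-\mathcal E(\bar\xi)=\mathcal G(\sigma^*)-\mathcal D(\bar\xi),
$$

where

$$
\mathcal D(\xi):=\mathcal E(\xi)+\mathcal G(\sigma^*)-\langle\sigma^*,\xi\rangle\ge0\qquad\forall\xi\in L^p(\Omega)^N.
$$

We combine this with (4.11) for $X=\sigma^*$ and (4.15) for $Y=X_k$, and obtain

$$
\big(\mathcal G(X_k)-\mathcal G(\sigma^*)\big)+\mathcal D(\bar\xi)+\frac R2\|\bar g\|_p\le\frac\varepsilon2.\tag{4.16}
$$

The three terms are nonnegative. The first one shows that (4.13) holds for the next cycle. The third gives $\|\bar g\|_p^p\le(\varepsilon/R)^p\le\varepsilon/4$.

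For $p\le2$ we have $|\xi+\eta|^p+|\xi-\eta|^p\le2|\xi|^p+2|\eta|^p$. Using a minimizer $\theta$ for $\mathcal E(\bar\xi)$ as a competitor for $\mathcal E(\bar\xi\pm\bar g)$, we deduce

$$
\mathcal D(\bar\xi-\bar g)+\mathcal D(\bar\xi+\bar g)\le2\mathcal D(\bar\xi)+\frac2p\|\bar g\|_p^p\le2\varepsilon.
$$

The output therefore satisfies $\mathcal F(\theta,u)-\mathcal F^*=\mathcal D(\nabla u)\le2\varepsilon$.

*Step 3: Counting the iterations.* In both cases we have proved

$$
\frac{\Delta_k}\varepsilon\le C\Lambda\,\frac{(1+k\varepsilon)^{\frac12-\frac1r}}{k\,\varepsilon^{1/s}}.
$$

Write $k=\lambda\varepsilon^{-1/s}$ with $\lambda\ge1$. Then $k\varepsilon\le C\lambda$, and the right-hand side is at most $C\Lambda\lambda^{-1/2-1/r}$. This is below $1/4$ as soon as $\lambda\ge C\Lambda^{2r/(r+2)}$. By induction, cycle $n$ stops after at most $C\Lambda^{2r/(r+2)}\varepsilon_n^{-1/s}$ iterations, and its output has error at most $2\varepsilon_n$.

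Given $i$, let $n\ge0$ be the number of cycles completed within $i$ iterations. Summing a geometric progression, we get

$$
i\le C\Lambda^{2r/(r+2)}\sum_{l=0}^n\varepsilon_l^{-1/s}\le C\Lambda^{2r/(r+2)}\varepsilon_n^{-1/s}.
$$

On the other hand, $e_i\le4\varepsilon_n$; for $n=0$ this follows from (4.10). These two inequalities prove (3.2). Estimate (3.3) follows from (2.5) and (2.3). ∎

*Proof of Corollary 3.1.* In the first case, $\Lambda$ is bounded by Theorem 2.1.

In the second case, $w-T(w|_{Q\setminus\overline\Omega})$ belongs to $W^{1,p}(Q)$ and vanishes outside $\Omega$. Since $\Omega$ is Lipschitz, its restriction is in $W_0^{1,p}(\Omega)$, and (3.4) is well defined. If $\eta=\nabla v$ with $v\in V_h$, then $w$ is the extension of $v$ by zero, and $P\eta=\eta$. So $P$ is a projection onto $\nabla V_h$. It is uniformly bounded, by Theorem 2.1 in $Q$, Poincaré's inequality, and the uniform $W_0^{1,p}$ stability of $I_h$ [28].

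The first assertion now follows from (3.2). Under the additional assumptions, [6, Theorem 3.2] states that the discrete minimum lies between $\mathcal F(\hat\theta,\hat u)$ and $\mathcal F(\hat\theta,\hat u)+Ch$. This gives (3.5). ∎

## 5. Proof of the lower bound.

We use a resisting oracle [23] and a chain of unknowns of the type described in [25, section 2.1.2]. The point is to realize the chain within problem (2.1), with a fixed load and a uniformly bounded projection. In this section, constants may also depend on $|\Omega|$ and $\kappa$.

*Proof of Theorem 3.2.*

*Step 1: The data.* Let $d_\Omega=\operatorname{dist}(\cdot,\partial\Omega)$ and $\nu=\nabla d_\Omega$. Since $|\nu|=1$ a.e. in $\Omega$, the level sets of $d_\Omega$ in $\Omega$ are null. We can therefore divide $\Omega$ into *layers* $\{t_1<d_\Omega\le t_2\}$ of any prescribed measures. If $\rho$ is a step function of $d_\Omega$, then $\rho\nu$ is the gradient of a function in $W_0^{1,p}(\Omega)\cap W^{1,\infty}(\Omega)$, namely the primitive of the step function vanishing at zero, composed with $d_\Omega$.

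Fix $\vartheta\in(\kappa/|\Omega|,1)$, and divide $\Omega$ into two layers $A$ and $B$ with $|A|=\kappa/\vartheta$. Let $b=0$ if $p\le2$ and $b=1/2$ if $p>2$. Define

$$
\sigma_f=(\chi_A+b\chi_B)\nu,\qquad\rho_0=(1+c\vartheta)\chi_A+b^{q-1}\chi_B,
$$

$$
\mu=\min\{|A|,|B|\},\qquad\delta=\frac c3\min\{\vartheta,1-\vartheta\}.
$$

Let $n=i+1$. Choose disjoint layers $A_1,\dots,A_n\subset A$ and $B_1,\dots,B_n\subset B$, each of measure $\mu/n$, and divide each of them into $2n$ small layers of equal measure. Let $\Theta$ consist of the functions which are constant on each small layer, on the rest of $A$, and on the rest of $B$.

*Step 2: The space $V$.* Given at most $n$ homogeneous linear conditions, there exists $\varphi\in\Theta$, vanishing outside $A_l$, which satisfies them and is such that

$$
\|\varphi\|_2^2=\mu/n,\qquad|\varphi|\le\sqrt2.\tag{5.1}
$$

Indeed, the functions which vanish outside $A_l$, satisfy the conditions, and are bounded by $1$ form a polytope in $\mathbb R^{2n}$. At an extreme point, at least $n$ coordinates equal $\pm1$. Multiplying such a point by a factor in $[1,\sqrt2]$ gives (5.1). The same holds for $B_l$.

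We shall choose in this way functions $\varphi_l$ on $A_l$ and $\psi_l$ on $B_l$, $1\le l\le n$, all with zero mean. With $\varphi_{n+1}=\psi_{n+1}=0$, we set

$$
w_0=\rho_0+\delta(\varphi_1+\psi_1),\qquad w_l=\varphi_l-\psi_l+\varphi_{l+1}+\psi_{l+1}\quad(1\le l\le n),
$$

and we define $V$ by $\nabla V=\operatorname{span}\{w_0\nu,\dots,w_n\nu\}$.

The $w_l$ are orthogonal in $L^2(\Omega)$, because $\|\varphi_l\|_2=\|\psi_l\|_2$ and $\rho_0$ is constant on $A$ and on $B$. Thus

$$
P\eta=\sum_{l=0}^n\frac{\langle\eta,w_l\nu\rangle}{\|w_l\|_2^2}\,w_l\nu.\tag{5.2}
$$

For $l\ge1$, the function $w_l$ vanishes outside a set of measure $\|w_l\|_2^2$, and so $\|w_l\|_1\le\|w_l\|_2^2$. Moreover, $\|w_0\|_1\le C\|w_0\|_2^2$ and $\sum_l|w_l|\le C$. Hence the norm of $P$ on $L^\infty(\Omega)^N$ is bounded by a constant. By symmetry and interpolation, $\Lambda\le\Lambda_0$, independently of $n$ and of the choice of $\varphi_l,\psi_l$.

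We now make this choice while running the method. We first take any $\varphi_1,\psi_1$ with zero mean satisfying (5.1). When the method has produced $\eta_j$, $1\le j\le i$, we choose $\varphi_{j+1},\psi_{j+1}$ with zero mean and orthogonal to $\eta_1\cdot\nu,\dots,\eta_j\cdot\nu$. These are $j+1\le n$ conditions on each function. We answer with the function $v_j$ whose gradient is the sum of the terms $l\le j$ in (5.2) for $\eta=\eta_j$. All these terms are already defined.

For the final space $V$, we have $\langle\eta_j,w_l\nu\rangle=0$ whenever $l>j$. Thus every answer is the true solution of (2.7). Since the method is deterministic, the pair $(\theta,u)$ which it returns for $V$ satisfies

$$
\nabla u=\rho\nu,\qquad\rho=\sum_{l=0}^nt_lw_l,\qquad t_n=0.\tag{5.3}
$$

*Step 3: The minimum value.* Consider the convex function

$$
W(t)=\min_{1\le a\le1+c}\Big\{\frac{|t|^p}{p\,a^{p-1}}+\frac{a-1}q\Big\},\qquad t\in\mathbb R.
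$$

We have $W(t)=|t|^p/p$ for $|t|\le1$, and $W(t)\ge|t|-1/q$ for all $t$ by Young's inequality. Therefore

$$
W_A(t)=W(t)-t+\frac1q,\qquad W_B(t)=W(t)-bt+\frac{b^q}q
$$

are convex and nonnegative, and they vanish at $1$ and $b^{q-1}$, respectively. For $(\theta,u)\in K\times V$ with $\nabla u=\rho\nu$, the constraint $\int_\Omega\theta\,dx\le\kappa$ implies

$$
\mathcal F(\theta,u)\ge\mathcal F_0+\int_AW_A(\rho)\,dx+\int_BW_B(\rho)\,dx,\qquad\mathcal F_0=-\frac{|A|+b^q|B|+c\kappa}q.\tag{5.4}
$$

Now take

$$
\rho^*=w_0+\delta\sum_{l=1}^nw_l=\rho_0+2\delta\sum_{l=1}^n\varphi_l,\qquad\theta^*=\vartheta\chi_A+\frac{2\delta}c\sum_{l=1}^n\varphi_l,
$$

and $\nabla u^*=\rho^*\nu$. By (5.1) and the choice of $\delta$, we have $\theta^*\in K$ and $\int_\Omega\theta^*dx=\kappa$. Moreover, $\rho^*=1+c\theta^*$ on $A$, while $\rho^*=b^{q-1}$ and $\theta^*=0$ on $B$. Substitution gives $\mathcal F(\theta^*,u^*)=\mathcal F_0$. Hence $\mathcal F^*=\mathcal F_0$.

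*Step 4: The error of the method.* Let $\rho$ be as in (5.3). Its mean over $A$ is $t_0(1+c\vartheta)$. If $t_0\le1/(2+2c)$, this mean is at most $1/2$. Since $W_A$ is nonincreasing on $(-\infty,1]$, Jensen's inequality and (5.4) give

$$
\mathcal F(\theta,u)-\mathcal F^*\ge|A|\,W_A(1/2)>0,
$$

which implies (3.6).

Assume now that $t_0>1/(2+2c)$. On $B_l$ we have $\rho=t_0b^{q-1}+\beta_l\psi_l$, where $\beta_1=\delta t_0-t_1$ and $\beta_l=t_{l-1}-t_l$ for $l\ge2$. Since $t_n=0$, the $\beta_l$ add up to $\delta t_0$. As $\psi_l$ has zero mean, (5.1) gives

$$
|\beta_l|\frac\mu n=\Big|\int_{B_l}\psi_l\,(\rho-b^{q-1})\,dx\Big|\le\sqrt2\int_{B_l}|\rho-b^{q-1}|\,dx.
$$

Summing in $l$, we obtain

$$
\int_B|\rho-b^{q-1}|\,dx\ge\frac{c_1}n,\qquad c_1=\frac{\mu\delta}{2\sqrt2\,(1+c)}\le|B|.\tag{5.5}
$$

For $|t|\le1$, (2.3) and the choice of $b$ give $W_B(t)=D_p(t,b^{q-1})\ge C^{-1}|t-b^{q-1}|^s$. By convexity, writing $y=|t-b^{q-1}|$, we get

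$$
W_B(t)\ge C^{-1}\min\{y^s,y\}\ge C^{-1}\lambda^{s-1}(y-\lambda)\qquad\forall t\in\mathbb R,\ \forall\lambda\in(0,1].
$$

We take $\lambda=c_1/(2n|B|)$. By (5.4) and (5.5),

$$
\mathcal F(\theta,u)-\mathcal F^*\ge C^{-1}\lambda^{s-1}\frac{c_1}{2n}\ge C^{-1}n^{-s}.
$$

Since $n\le2i$, this proves (3.6). ∎

*Remark 5.1.* Let $p<2$. In the spaces just constructed, (5.2) gives $\|\nabla v\|_\infty\le Cn^{1/p}\|\nabla v\|_p$ for $v\in V$, and so $\gamma_p\le Cn^{1/p-1/2}$. A bound $e_i\le C\gamma_p^p\,i^{-1/(p-1)}$ for a Poisson method, with $C$ independent of $\Theta$ and $V$, would then imply $i^{-p}\le Ci^{1-p/2-1/(p-1)}$ for all $i$. This is false for $1<p\le3/2$. It confirms that the exponent printed in [6, (3.18)] is a misprint for the one in (1.3).
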